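\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{pifont}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\bh}{\mathbf h}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bH}{\mathbf H}
\newcommand{\bY}{\mathbf Y}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\begin{frontmatter}
\title{Stackelberg Equilibria in Risk-Aware Take-or-Pay Contracts:\\ A Short Proof by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

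\begin{abstract}
\noindent We revisit a game of Sakr, Araldo, Ba\c{s}ar and Chahed in which a provider sizes and prices an infrastructure, and firms reserve parts of it while measuring risk by Conditional Value-at-Risk (CVaR). Their main result assumes concave revenues, convex payments, and operational costs whose curvature exceeds that of congestion costs by an explicit factor. It states that (i)~the firms have a unique variational equilibrium, and (ii)~a Stackelberg equilibrium exists.

We give a short, self-contained proof of both statements with the same factor. If marginal congestion costs are frozen, the firms' game becomes a single convex minimization, and the curvature condition makes its solution map a contraction in the $\ell^1$ norm. The risk terms cancel from this estimate, so no smoothness of CVaR is needed. The theorems therefore hold for continuous, integrable, concave revenues, without the original density assumption.
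\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent Under a take-or-pay contract, a firm pays for the resources it reserves, whatever revenue they later produce. An Infrastructure Provider (InP) offering such contracts must predict these reservations before choosing its capacity and price. The prediction is an equilibrium problem, since the firms congest one another and compete for the same capacity.

\citet{sakr2026} model this situation as a Stackelberg game. Under a curvature condition on the firms' costs, they prove that each decision of the InP induces a unique variational equilibrium (VE) among the firms (their Theorem~8). They deduce that a Stackelberg equilibrium (SE) exists (their Theorem~11). Their argument starts from the continuous differentiability of Conditional Value-at-Risk (CVaR), which is imported from a separate paper. It then treats three questions separately: existence, by a general theorem on variational inequalities; uniqueness, by eigenvalue bounds for a symmetrized Jacobian; and continuity of the firms' response, by a passage to the limit in the gradients.

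We show that one contraction estimate can replace this machinery. For continuous, integrable, concave revenues and continuous convex payments (Assumption~\ref{ass:basic}), and under the original curvature condition (Assumption~\ref{ass:curv}), we obtain the following.
\begin{itemize}
\item The VE exists, is unique, and is a generalized Nash equilibrium (Theorem~\ref{thm:ve}). The estimate behind this consists of adding two optimality inequalities and using $2ab\le a^2+b^2$.
\item An SE exists, and the firms' response is continuous (Theorem~\ref{thm:se}). Both follow because the equilibria are described by non-strict inequalities between continuous functions.
\end{itemize}
Our hypotheses follow from those of \citet{sakr2026}, so their two theorems are recovered in full. Beyond elementary calculus and convexity, the proofs use dominated convergence, Banach's fixed-point theorem and compactness. We do not revisit their profit guarantee or their approximation algorithm.

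After discussing earlier work in \S~\ref{sec:related}, we state the model and give the complete proofs in \S~\ref{sec:model}, and close in \S~\ref{sec:conclusion}. \ref{app:compare} compares our hypotheses and definitions with the original ones.

\section{Related Work and Positioning}\label{sec:related}
The methods we use are classical, and come from three lines of work.

\paragraph{\textbf{Games with Shared Constraints}}
Uniqueness through monotonicity of the pseudo-gradient, tested on its symmetrized Jacobian, goes back to \citet{rosen1965}; see \citet{facchinei2007} for the link with variational inequalities. The proof of \citet{sakr2026}, the only one we know for their theorems, follows this route. We keep their separation of the risk term from the deterministic costs and reprove it in Lemma~\ref{lem:split}. Our inequality~\eqref{eq:amgm} is the scalar counterpart of their diagonal-dominance computation.

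\paragraph{\textbf{Contraction Methods}}
\citet{lions1967} solve variational inequalities by contraction. The idea of freezing part of the operator and solving a convex subproblem underlies the schemes of \citet{pang1982} and \citet{dafermos1983} and the auxiliary problem principle of \citet{cohen1988}. Our map is of this type. For games, contraction of best responses appears in \citet{li1987}, and recently in the pricing model of \citet{bracale2026}, where the followers have no shared constraint.

\paragraph{\textbf{Risk Measures and Bilevel Problems}}
We handle CVaR through the minimization formula of \citet{rockafellar2000,rockafellar2002}. Maximizing the leader's profit over a compact set of equilibria is the standard existence argument for programs with equilibrium constraints \citep{harker1988}.

What we add is the observation that, in this game, the original curvature condition is already a contraction condition, and that the estimate involves no regularity of the risk term. Table~\ref{tab:position} records what this saves.

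\begin{table}[t]
\centering
\caption{Ingredients of the two proofs}
\label{tab:position}
\small
\begin{tabular}{lcc}
\toprule
\textbf{Ingredient} & \textbf{\citet{sakr2026}} & \textbf{This paper}\\
\midrule
Loss densities, continuity of quantiles & \cmark & \xmark\\
Differentiability of CVaR and expectations & \cmark & \xmark\\
Brouwer-type existence theorem & \cmark & \xmark\\
Eigenvalue bounds, Jacobian criterion & \cmark & \xmark\\
Separate limit argument for the response & \cmark & \xmark\\
Banach's fixed-point theorem & \xmark & \cmark\\
Convexity of CVaR, dominated convergence & \cmark & \cmark\\
Extreme value theorem & \cmark & \cmark\\
\bottomrule
\end{tabular}\\[2pt]
{\scriptsize \cmark: used; \xmark: not used.}
\end{table}

\section{System Model and Stackelberg Game}\label{sec:model}
\subsection{System Overview and Notation}
The model is that of \citet{sakr2026}. There are firms $i=1,\dots,N$ and time slots $t=1,\dots,T$. The InP selects a capacity and a price $(C,\theta)\in\mathcal Y:=[0,\overline C]\times[0,\overline\theta]$. Firm $i$ then reserves $h_i^t$ in slot $t$. We write $\bh_i=(h_i^t)_t$, $\bh^t=(h_i^t)_i$ and $\bH=(h_i^t)_{i,t}$, and $\bh_{-i}$ for the reservations of the firms other than $i$. The feasible sets for one slot and for the whole horizon are
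\[
\Delta(C):=\Bigl\{\bx\in\R_+^N:\sum_i x_i\le C\Bigr\},
\qquad
X(C):=\{\bH:\bh^t\in\Delta(C)\text{ for all }t\}.
\]

\subsection{Stackelberg Game Formulation}
\subsubsection{Follower Game}
In slot $t$, firm $i$ earns a random revenue $r_i^t$, makes a payment $p_\theta$, and bears an operational cost $q_i^t$ and a congestion cost $g_i^t$. Only the revenue is random. Its loss is
\[
L_i^t(\bh^t;\theta):=-r_i^t(h_i^t)+p_\theta(h_i^t)+q_i^t(h_i^t)+g_i^t(\bh^t).
\]
Given $\alpha_i\in(0,1)$ and $\beta_i\ge0$, the firm evaluates an integrable loss $Z$ by
\begin{equation}\label{eq:risk}
\begin{aligned}
\rho_i(Z)&:=\E Z+\beta_i\,\CVaR_{\alpha_i}(Z),\\
\CVaR_{\alpha}(Z)&:=\min_{z\in\R}\Bigl\{z+\frac{\E(Z-z)^+}{1-\alpha}\Bigr\}.
\end{aligned}
\end{equation}
It minimizes the disutility $P_i(\bh_i,\bh_{-i};\theta):=\sum_t\rho_i\bigl(L_i^t(\bh^t;\theta)\bigr)$.

A profile $\bH\in X(C)$ is a \emph{generalized Nash equilibrium} (GNE) if no firm can lower its disutility by a unilateral change that stays in $X(C)$. It is a \emph{variational equilibrium} if
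\begin{equation}\label{eq:ve}
\sum_i\frac{d}{d\varepsilon}\Big|_{\varepsilon=0^+}
P_i\bigl(\bh_i+\varepsilon(\by_i-\bh_i),\bh_{-i};\theta\bigr)\ge0
\qquad\text{for all }\bY\in X(C).
\end{equation}
When the gradients exist, \eqref{eq:ve} reads $\sum_i\langle\nabla_{\bh_i}P_i,\by_i-\bh_i\rangle\ge0$, which is the original definition.

\subsubsection{Leader Problem and Stackelberg Equilibrium}
The profit of the InP is
\[
\Phi(C,\theta,\bH):=\sum_{i,t}p_\theta(h_i^t)-\mathrm{Cost}(C),
\]
where the investment cost $\mathrm{Cost}$ is continuous.

\begin{definition}\label{def:se}
Suppose that each $(C,\theta)\in\mathcal Y$ induces a unique VE $\bH^*(C,\theta)$. We call $(C^*,\theta^*,\bH^*(C^*,\theta^*))$ a Stackelberg equilibrium if $(C^*,\theta^*)$ maximizes $\Phi(C,\theta,\bH^*(C,\theta))$ over $\mathcal Y$.
\end{definition}

\subsection{Stackelberg Equilibrium Analysis}
Put $b_i:=1+\beta_i$. We work under two assumptions. The second is the hypothesis of Theorem~8 of \citet{sakr2026}.

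\begin{assumption}\label{ass:basic}
Every realization of $r_i^t$ is continuous and concave on $[0,\overline C]$, and $r_i^t(h)$ is integrable for each $h\in[0,\overline C]$. The payment $p_\theta(h)$ is convex in $h$ and jointly continuous on $[0,\overline C]\times[0,\overline\theta]$.
\end{assumption}

\begin{assumption}\label{ass:curv}
The functions $q_i^t$ on $\R_+$ and $g_i^t$ on $\R_+^N$ are twice continuously differentiable. The constants $Q:=\inf_{i,t,h}(q_i^t)''(h)$ and $G:=\sup_{i,j,t,\bx}|\partial_j\partial_i g_i^t(\bx)|$ satisfy $Q>\xi G$, where
\[
\xi:=\max_i\xi_i,
\qquad
\xi_i:=\frac{2N+N\beta_i+\sum_j\beta_j}{2(1+\beta_i)}=\frac{Nb_i+\sum_jb_j}{2b_i}.
\]
\end{assumption}

\subsubsection{Existence and Uniqueness of the Variational Equilibrium}
We first collect the terms that depend only on a firm's own reservation:
\[
f_i^t(h;\theta):=\rho_i\bigl(-r_i^t(h)\bigr)+b_i\,p_\theta(h)+b_i\,q_i^t(h).
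\]

\begin{lemma}\label{lem:split}
Under Assumptions~\ref{ass:basic} and~\ref{ass:curv},
\begin{equation}\label{eq:split}
P_i(\bh_i,\bh_{-i};\theta)=\sum_t\bigl[f_i^t(h_i^t;\theta)+b_i\,g_i^t(\bh^t)\bigr].
\end{equation}
Each $f_i^t$ is continuous on $[0,\overline C]\times[0,\overline\theta]$, and $f_i^t(h;\theta)-\frac12b_iQh^2$ is convex in $h$.
\end{lemma}

\begin{proof}
Formula~\eqref{eq:risk} gives $\rho_i(Z+c)=\rho_i(Z)+b_ic$ for constants $c$, which proves~\eqref{eq:split}. The expression in braces in~\eqref{eq:risk} is jointly convex in $(z,Z)$, nondecreasing in $Z$, and Lipschitz in $Z\in L^1$ uniformly in $z$. So $\rho_i$ is convex, nondecreasing and continuous on $L^1$. Since $r:=r_i^t$ is concave, $h\mapsto\rho_i(-r(h))$ is convex, and the convexity claim follows.

Set $m:=\min\{r(0),r(\overline C)\}$. For $h\in[0,\overline C]$, concavity gives
\[
m\le r(h)\le2r(\overline C/2)-r(\overline C-h)\le 2r(\overline C/2)-m .
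\]
By dominated convergence, $h\mapsto r(h)$ is continuous into $L^1$. Hence $f_i^t$ is continuous.
\end{proof}

In particular, $P_i$ is a convex function of $\bh_i$ plus a smooth one, so the derivatives in~\eqref{eq:ve} exist in $[-\infty,\infty)$. We now freeze the marginal congestion costs at a point $\bx$ and add up the firms' costs in slot $t$:
\begin{equation}\label{eq:W}
W^t(\by;\bx,\theta):=\sum_i\bigl[f_i^t(y_i;\theta)+b_i\,\partial_ig_i^t(\bx)\,y_i\bigr].
\end{equation}

\begin{theorem}\label{thm:ve}
Under Assumptions~\ref{ass:basic} and~\ref{ass:curv}, each $(C,\theta)\in\mathcal Y$ induces exactly one VE, and this VE is a GNE.
\end{theorem}

\begin{proof}
\emph{Equilibria are fixed points.}
For $\bx\in\Delta(C)$, the function $W^t(\cdot\,;\bx,\theta)$ is continuous and strictly convex, as $Q>0$. Let $B^t(\bx)$ be its unique minimizer on $\Delta(C)$. By~\eqref{eq:split}, the left side of~\eqref{eq:ve} is the one-sided derivative, at $\bH$ and toward $\bY$, of the convex function $\bY\mapsto\sum_tW^t(\by^t;\bh^t,\theta)$. So~\eqref{eq:ve} says that $\bH$ minimizes this function on the product set $X(C)$. That is,
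\begin{equation}\label{eq:fixed}
\bH\text{ is a VE}\iff\bh^t=B^t(\bh^t)\text{ for every }t.
\end{equation}

\emph{The map is a contraction.}
Fix $t$, and drop $t$ and $\theta$ from the notation. For $\bx,\bx'\in\Delta(C)$, put
\[
\by:=B(\bx),\qquad\by':=B(\bx'),\qquad d_i:=|y_i-y_i'|,\qquad D:=\sum_ib_id_i^2 .
\]
For $0<\varepsilon<1$, the minimality of $\by$ and Lemma~\ref{lem:split} give
\begin{align*}
0&\le W\bigl(\by+\varepsilon(\by'-\by);\bx\bigr)-W(\by;\bx)\\
&\le\varepsilon\bigl[W(\by';\bx)-W(\by;\bx)-\tfrac12(1-\varepsilon)QD\bigr].
\end{align*}
Thus $W(\by';\bx)-W(\by;\bx)\ge QD/2$, and symmetrically $W(\by;\bx')-W(\by';\bx')\ge QD/2$. When we add these two inequalities, all the $f_i$ cancel, and the mean value theorem yields
\begin{equation}\label{eq:add}
QD\le\sum_ib_i\bigl(\partial_ig_i(\bx)-\partial_ig_i(\bx')\bigr)(y_i'-y_i)
\le G\,\|\bx-\bx'\|_1\sum_ib_id_i .
\end{equation}
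On the other hand,
\begin{equation}\label{eq:amgm}
\|\by-\by'\|_1\sum_ib_id_i=\sum_{i,j}b_id_id_j
\le\sum_{i,j}b_i\frac{d_i^2+d_j^2}{2}=\sum_i\xi_ib_id_i^2\le\xi D .
\end{equation}
If $\by\ne\by'$, we combine~\eqref{eq:add} with~\eqref{eq:amgm} and divide by $\sum_ib_id_i$ to get
\[
\|B(\bx)-B(\bx')\|_1\le\frac{\xi G}{Q}\,\|\bx-\bx'\|_1 .
\]
This bound is trivial if $\by=\by'$. Since $\xi G/Q<1$, the map $B$ is a contraction of the nonempty complete metric space $\Delta(C)$. By Banach's theorem it has exactly one fixed point. By~\eqref{eq:fixed}, there is exactly one VE $\bH$.

\emph{The VE is a GNE.}
A firm with the smallest $b_i$ has $\xi_i\ge N$, so $Q>G$. By Lemma~\ref{lem:split} and $\partial_i^2g_i^t\ge-G$, each $P_i$ is convex in $\bh_i$. Apply~\eqref{eq:ve} to a profile $(\by_i,\bh_{-i})\in X(C)$. Only the $i$th term remains, and convexity gives $P_i(\by_i,\bh_{-i};\theta)\ge P_i(\bh_i,\bh_{-i};\theta)$.
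\end{proof}

\subsubsection{Stackelberg Equilibrium Existence}

\begin{theorem}\label{thm:se}
Under Assumptions~\ref{ass:basic} and~\ref{ass:curv}, the game has a Stackelberg equilibrium, and the response $\bH^*$ is continuous on $\mathcal Y$.
\end{theorem}

\begin{proof}
We have $\Delta(C)=C\Delta(1)$ for all $C\ge0$. By~\eqref{eq:fixed}, the graph of $\bH^*$ therefore consists of the triples $(C,\theta,\bH)\in\mathcal Y\times X(\overline C)$ such that, for all $t$ and all $\bu\in\Delta(1)$,
\[
\sum_ih_i^t\le C
\qquad\text{and}\qquad
W^t(\bh^t;\bh^t,\theta)\le W^t(C\bu;\bh^t,\theta).
\]
Both sides of each inequality are continuous in $(C,\theta,\bH)$, so the graph is compact. It is nonempty by Theorem~\ref{thm:ve}. The continuous function $\Phi$ attains its maximum on the graph, and any maximizer is an SE. Finally, a map with compact graph is continuous.
\end{proof}

\paragraph{\textbf{Observation}}
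The same proof allows a smaller factor. By the Cauchy--Schwarz inequality, $\sum_id_i\le(D\sum_ib_i^{-1})^{1/2}$ and $\sum_ib_id_i\le(D\sum_ib_i)^{1/2}$. The left side of~\eqref{eq:amgm} is thus at most $\kappa D$, where $\kappa:=(\sum_ib_i)^{1/2}(\sum_ib_i^{-1})^{1/2}\ge N$. So both theorems hold with $Q>\kappa G$ in place of $Q>\xi G$. With $S:=\sum_ib_i/\min_jb_j$, we have $\kappa\le\sqrt{NS}\le(N+S)/2=\xi$, and $\kappa<\xi$ unless all the $\beta_i$ are equal.

\section{Conclusion}\label{sec:conclusion}
For concave revenues and convex payments, the curvature condition of \citet{sakr2026} makes the frozen-congestion map a contraction with ratio at most $\xi G/Q$. This gives the existence and uniqueness of the followers' VE at once, and compactness then gives an SE. The argument uses only that $\rho_i$ is convex, nondecreasing, continuous on $L^1$ and satisfies $\rho_i(Z+c)=\rho_i(Z)+b_ic$. It therefore applies unchanged to other risk criteria with these properties.

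\appendix
\section{Comparison with the Original Hypotheses}\label{app:compare}
Nothing here is used in the proofs above. We check that Theorems~\ref{thm:ve} and~\ref{thm:se} contain Theorems~8 and~11 of \citet{sakr2026}.

\paragraph{\textbf{Assumptions}}
The continuity in Assumption~\ref{ass:basic} is part of their model, the integrability is their Assumption~4(1), and the concavity and convexity are in their Assumption~6. Our assumption is strictly weaker. For example, it admits the revenue $a\ln(1+h)$ for any integrable $a\ge0$, although the loss then has no density at $h=0$.

\paragraph{\textbf{Definition of CVaR}}
They define $\CVaR_\alpha(Z)$ as the mean of $Z$ given that $Z$ is at least its $\alpha$-quantile. For an integrable $Z$ with a continuous distribution function, which they assume, this equals the minimum in~\eqref{eq:risk} \citep[Theorem~1]{rockafellar2000}.

\paragraph{\textbf{Definition of the VE}}
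They write~\eqref{eq:ve} with gradients, so the two definitions agree whenever theirs makes sense. For completeness, we verify directly that it does under their Assumptions~2--4. These give that $p_\theta$ and $r:=r_i^t$ are differentiable, that $|r'|$ has an integrable bound on $[0,\overline C]$, and that each $r(h)$ has no atoms. By~\eqref{eq:split}, only the convex function $v(h):=\rho_i(-r(h))$ needs attention. It is Lipschitz, so its one-sided derivatives are finite, including at the endpoints. For an interior point $h_0$, let $z_0$ attain the minimum in~\eqref{eq:risk} for $Z=-r(h_0)$. Then
\[
v(h)\le-\E\,r(h)+\beta_i\Bigl(z_0+\frac{\E(-r(h)-z_0)^+}{1-\alpha_i}\Bigr),
\]
with equality at $h_0$. Since $\mathbb P(r(h_0)=-z_0)=0$, dominated convergence shows that the right side is differentiable at $h_0$. Hence $v'_+(h_0)\le v'_-(h_0)$. Convexity gives the reverse inequality, so $v$ is differentiable at $h_0$.

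\begin{thebibliography}{99}

\bibitem[Bracale and Michailidis(2026)]{bracale2026}
Bracale, D., Michailidis, G., 2026. Equilibrium and pricing in consumer networks with nonlinear utilities: An online shape-constrained learning approach. arXiv:2605.14193.

\bibitem[Cohen(1988)]{cohen1988}
Cohen, G., 1988. Auxiliary problem principle extended to variational inequalities. Journal of Optimization Theory and Applications 59, 325--333.

\bibitem[Dafermos(1983)]{dafermos1983}
Dafermos, S., 1983. An iterative scheme for variational inequalities. Mathematical Programming 26, 40--47.

\bibitem[Facchinei et~al.(2007)]{facchinei2007}
Facchinei, F., Fischer, A., Piccialli, V., 2007. On generalized Nash games and variational inequalities. Operations Research Letters 35, 159--164.

\bibitem[Harker and Pang(1988)]{harker1988}
Harker, P.T., Pang, J.-S., 1988. Existence of optimal solutions to mathematical programs with equilibrium constraints. Operations Research Letters 7, 61--64.

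\bibitem[Li and Ba\c{s}ar(1987)]{li1987}
Li, S., Ba\c{s}ar, T., 1987. Distributed algorithms for the computation of noncooperative equilibria. Automatica 23, 523--533.

\bibitem[Lions and Stampacchia(1967)]{lions1967}
Lions, J.-L., Stampacchia, G., 1967. Variational inequalities. Communications on Pure and Applied Mathematics 20, 493--519.

\bibitem[Pang and Chan(1982)]{pang1982}
Pang, J.-S., Chan, D., 1982. Iterative methods for variational and complementarity problems. Mathematical Programming 24, 284--313.

\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000}
Rockafellar, R.T., Uryasev, S., 2000. Optimization of conditional value-at-risk. Journal of Risk 2(3), 21--41.

\bibitem[Rockafellar and Uryasev(2002)]{rockafellar2002}
Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. Journal of Banking \& Finance 26, 1443--1471.

\bibitem[Rosen(1965)]{rosen1965}
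Rosen, J.B., 1965. Existence and uniqueness of equilibrium points for concave $n$-person games. Econometrica 33, 520--534.

\bibitem[Sakr et~al.(2026)]{sakr2026}
Sakr, A., Araldo, A., Ba\c{s}ar, T., Chahed, T., 2026. Shared infrastructure investment and pricing: Stackelberg equilibria in risk-aware take-or-pay contracts. arXiv:2606.12167.

\end{thebibliography}
\end{document}
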